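# Minimax doubly robust goodness-of-fit test of coarse structural nested mean models with many restrictions and general nuisance models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Lok showed that a fixed number of overidentification restrictions yields an asymptotically valid goodness-of-fit test of a coarse structural nested mean model when one of two parametric nuisance models is correct. We allow any number $\nu$ of restrictions and any nuisance models whose uniform-norm entropy has size $p$, and require only that one model be correct at each month. We assume positivity, bounded conditional moments, normalized instruments, and a treatment effect model that is linear, or smooth and identified. From $2n$ uncensored records we construct a test that has finite-sample level and detects violations of the restrictions whose squared length is a sufficiently large multiple of
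$$\nu^{1/2}/n+\min(p/n,\ \nu p^2/n^2).$$
A matching lower bound holds for histogram instruments and least favourable nuisance models. Thus $p\asymp n^{1/3}$ is the largest complexity that, in the worst case, leaves the detection rate unchanged for every $\nu$. We also find the minimax rate against Sobolev alternatives to a linear model and, under further rate and nondegeneracy conditions, normal and chi-squared null limits.

## 1 Introduction

When the time at which treatment starts cannot be randomized, its effect has to be learned from cohorts in which the decision to treat follows the patient's evolving health. Coarse structural nested mean models (Robins, 1998; Lok & DeGruttola, 2012) describe the effect of starting treatment as a function of the history at that time. Conclusions drawn from them depend on the form chosen for this function.

Yang & Lok (2015, Theorem 3) test this form by overidentification restrictions (Hansen, 1982). Their statistic is asymptotically chi-squared if either a treatment initiation model or an outcome model is correct. Both nuisance models are parametric, the number of restrictions is fixed, and power is studied only by simulation.

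Two later lines of work are relevant. The first builds omnibus tests from orthogonal scores (Escanciano, 2026; Lapenta et al., 2026; Lu & Song, 2026). The closest to ours is the series test of Wang et al. (2026). Its normal limit allows $o(n^{1/3})$ restrictions and requires the estimated score to converge to the true one at specified rates. The second line seeks inference on a scalar parameter when one flexible nuisance model is wrong (Benkeser et al., 2017; van der Laan et al., 2024). For the partially linear model with a correct nuisance class of squared stochastic error $p/n$, Gu et al. (2026) and Gu (2026) obtain the optimal estimation error $n^{-1/2}+p/n$. These results do not determine how much lack of fit a doubly robust test can detect when the restrictions are many and the nuisance models are large.

This article answers that question, under the conditions of Section 2.4 and in the worst case over nuisance models of a given complexity. With $\nu$ restrictions and complexity $p$, the separation rate $\rho$ is given by
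$$
\rho^2=\frac{\nu^{1/2}}{n}+\beta^2,\qquad \beta^2=\min\Big(\frac pn,\ \frac{\nu p^2}{n^2}\Big). \tag{1}
$$
Theorem 2 attains this rate with a test that is valid at every sample size. The correct nuisance model may change from month to month, and the test is not told which one it is. Theorem 3 gives the matching lower bound for histogram instruments. Theorem 4 gives null limits at a fixed distribution, for up to $o(n^2)$ restrictions, when $\beta^2$ is negligible in (1). Theorem 5 treats smooth alternatives. For bounded $\nu$, (1) reduces to the scalar rate just quoted. The joint dependence on $\nu$ and $p$ appears to be new even for a single treatment time.

Several tools are borrowed. The recursion for untreated outcomes comes from longitudinal doubly robust estimation (Bang & Robins, 2005; Luedtke et al., 2017). Gu et al. (2026) and Gu (2026) balance one residual against the possible errors of the other nuisance model. We achieve such balance sequentially, by defensive forecasting (Vovk et al., 2005; see also Gupta et al., 2022), with the hyperbolic cosine potential of Pinelis (1994). Sequential nuisance fits appear in van der Laan & Lendle (2014), and inner products of independent half-sample means in Kim & Ramdas (2024). The lower bound uses random signs (Ingster & Suslina, 2003; Robins et al., 2009) and the random codebook idea of Wyner (1975).

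## 2 Motivating problem and basic setup

### 2.1 The motivating problem

Yang & Lok (2015) study the gain in CD4 count from antiretroviral treatment begun at different months after HIV infection. They check their model against three prespecified effect modifiers. A wider check, over many subgroups defined by month, age and current CD4 count, needs many restrictions. Credible adjustment for the patient's history may at the same time need large nuisance models.

### 2.2 Notation

At months $m=0,\ldots,K$ we record a Euclidean covariate vector $L_m$ and then a treatment indicator $A_m$. Write $\bar L_m=(L_0,\ldots,L_m)$. Let $T$ be the first month with $A_m=1$, with $T=\infty$ if there is none, and let $R_m=1(T\ge m)$. Treatment continues once begun, and there is no censoring.

The outcome $Y_k$ equals the potential outcome $Y_k^{(T)}$ if $T<k$, and the integrable untreated outcome $Y_k^{(\infty)}$ if $T\ge k$. We use the pairs
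$$\mathcal I=\{(m,k):12\le k\le K+1,\ k-12\le m<k\}.$$
Throughout, we assume no unmeasured confounding:
$$
Y_k^{(\infty)}\amalg A_m\mid \bar L_m,\ T\ge m,\qquad (m,k)\in\mathcal I. \tag{2}
$$
The data are $2n$ independent and identically distributed records. Vector norms are Euclidean.

### 2.3 Coarse structural nested mean model

The treatment effect is
$$\gamma_m^k(\bar L_m)=E\{Y_k^{(m)}-Y_k^{(\infty)}\mid \bar L_m,T=m\}.$$
The model is $\gamma_{m,\psi}^k$, with $\psi$ in a nondegenerate compact cube $\Psi\subset\mathbb R^r$. The hypothesis $H_0$ is that $\gamma_m^k=\gamma_{m,\psi_0}^k$ on $\{T=m\}$ for some $\psi_0\in\Psi$ and all $(m,k)\in\mathcal I$.

Choose in advance instruments $q_m^k(\bar L_m)\in\mathbb R^\nu$, and put
$$
\theta(\psi)=\sum_{\mathcal I}E\{1(T=m)\,q_m^k(\gamma_m^k-\gamma_{m,\psi}^k)\},\qquad
\Delta=\min_{\psi\in\Psi}\|\theta(\psi)\|.
$$
Under $H_0$ the $\nu$ restrictions $\theta(\psi_0)=0$ hold. The number $\Delta$ measures their violation.

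### 2.4 The nuisance models and regularity conditions

The nuisance functions are
$$\pi_m=P(A_m=1\mid\bar L_m,T\ge m),\qquad \mu_m^k=E\{Y_k^{(\infty)}\mid\bar L_m,T\ge m\}.$$
Under $H_0$, $\mu_m^k$ is the nuisance outcome regression of Yang & Lok (2015).

Fix known constants $0<\kappa\le1/4$ and $B\ge1$. The nuisance models are nonempty classes $\Pi_m$ and $\mathcal M_m^k$ of measurable functions of $\bar L_m$, with values in $[0,1-\kappa]$ and $[-B,B]$ respectively. For a given $p\in[1,n]$, put $\delta_j=2^{-j}(p/n)^{1/2}$, and let $J\ge0$ be the least integer with $\delta_J\le p/n$. For a class $\mathcal G$, let $\mathcal G_j\subset\mathcal G$ be a smallest $\delta_j$-net in the uniform norm.

The following conditions are imposed for all $(m,k)\in\mathcal I$.

**(C1)** $\pi_m\le1-\kappa$ and $E(Y_k^4\mid\bar L_m,A_m,T\ge m)\le B^4$.

**(C2)** $\|q_m^k\|^2\le B\nu$, and $E\{R_m(v^Tq_m^k)^2\}\le B\|v\|^2$ for all $v$.

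**(C3)** The partial derivatives of $\gamma_{m,\psi}^k$ in $\psi$ of orders $0,\ldots,r+1$ are continuous and bounded by $B$. In addition, either (a) the model is linear in $\psi$, or (b) $\|\theta(\psi)-\theta(\psi')\|\ge\kappa\|\psi-\psi'\|$ on $\Psi$.

**(C4)** For $\mathcal G=\Pi_m$ and $\mathcal G=\mathcal M_m^k$,
$$\sum_{j=0}^J2^{-j}(\log|\mathcal G_j|)^{1/2}\le2p^{1/2}.$$

We call $p$ the complexity of the models. Any class with at most $e^p$ members satisfies (C4). A uniformly Lipschitz family indexed by a ball of bounded radius in $\mathbb R^N$ has $p=O(N\log n)$. No convexity is needed, and (C3a) involves no rank condition.

Double robustness means validity under the following assumption.

**(DR)** For each $(m,k)\in\mathcal I$, either $\pi_m\in\Pi_m$ or $\mu_m^k\in\mathcal M_m^k$.

The function that is not in its model is subject only to (C1). Unless stated otherwise, constants implicit in $\lesssim$ depend only on $K,\kappa,B$ and $\Psi$.

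### 2.5 The estimating function

Fix $k$ and suppress it as a superscript. Put $B_m=(3/\kappa)^{k-1-m}B$. Take fits $g_m(\bar L_m)\in[0,1-\kappa]$ of $\pi_m$ and $u_m(\bar L_m)\in[-B_m,B_m]$ of $\mu_m$. Define
$$Z_k=Y_k,\qquad Z_m=u_m+\frac{1-A_m}{1-g_m}(Z_{m+1}-u_m),$$
$$
W^k(\psi)=\sum_{m=k-12}^{k-1}R_mq_m\Big\{A_m(Y_k-\gamma_{m,\psi}-u_m)-\frac{(1-A_m)g_m}{1-g_m}(Z_{m+1}-u_m)\Big\}. \tag{3}
$$
Let $W=\sum_kW^k$; both fits may depend on $k$. Starting from $V_{k-13}=0$, also define
$$D_m=\frac{q_m+V_{m-1}}{1-g_m},\qquad V_m=D_m-q_m .$$

**Lemma 1.** *Under (C1)–(C3), for nonrandom fits,*
$$EW(\psi)=\theta(\psi)+\sum_{\mathcal I}E\{R_mD_m^k(\pi_m-g_m^k)(\mu_m^k-u_m^k)\}.$$

### 2.6 Sequential fitting of the nuisance functions

Split the sample into two halves and process them separately. Within a half, number the patients $i=1,\ldots,n$. The fits for patient $i$ are chosen in increasing order of $m$. At month $m$ they use only $\bar L_{im}$ and the complete records of the earlier patients.

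Fix $(m,k)$. The two fits have residuals
$$\varepsilon_1=A_m-g_m,\qquad \varepsilon_2=(1-A_m)(Z_{m+1}-u_m)/(2B_m).$$
For $\mathcal G=\Pi_m$, call $\hat f=g_m$ its own fit and $\varepsilon_1$ its own residual, and put $\eta(f)=(f-g_m)/(1-f)$. For $\mathcal G=\mathcal M_m^k$, the own fit is $\hat f=u_m$, the own residual is $\varepsilon_2$, and $\eta(f)=f-u_m$. Let $\lambda=\kappa/(16B_m)$ and $h_j=1+j+2\log|\mathcal G_j|$.

Let $\varphi_1,\varphi_2,\ldots$ enumerate the rational linear combinations of indicators of rational boxes in the space of $\bar L_m$. They are dense in $L^2$ of every finite Borel measure.

A *check* $a$ consists of a scalar or vector direction $x_a$, a residual $\varepsilon_{t(a)}$ and a weight $w_a$. For each of the two classes we use the following checks.

| Type | Direction | Range | Residual | Weight |
|---|---|---|---|---|
| (a) | $\lambda(f-\hat f)$ | $f\in\mathcal G_0$ | own | $e^{-h_0}$ |
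| (b) | $\nu^{-1/2}D_m\eta(f)$ | $f\in\mathcal G_0$ | other | $e^{-h_0}$ |
| (c) | $\delta_j^{-1}\{h_j/(n\nu)\}^{1/2}D_m\{\eta(f)-\eta(f')\}$ | $1\le j\le J$, $f\in\mathcal G_j$, $f'\in\mathcal G_{j-1}$, $\lVert f-f'\rVert_\infty\le3\delta_j$ | other | $e^{-h_j}$ |
| (d) | $\lambda(\varphi_l-\hat f)$ | $1\le l\le n$ | own | $2^{-l}$ |

There are finitely many checks, and their weights sum to less than 4. Every direction is continuous in $(g_m,u_m)$.

Write $\mathrm{ch}(s)=\cosh\|s\|$ and $\mathrm{cl}(x)=x/\max(1,\|x\|)$. After patient $i$, store
$$S_{ia}=\sum_{j\le i}\mathrm{cl}(R_{jm}x_{ja}\varepsilon_{j,t(a)}),\qquad Q_{ia}=\sum_{j\le i}R_{jm}\|x_{ja}\|^2 .$$
For patient $i$ and a trial value $(g,u)$, put
$$F_t(g,u)=\sum_{a:\,t(a)=t}w_a\exp(-2Q_{i-1,a}-2\|x_a\|^2)\,\nabla\mathrm{ch}(S_{i-1,a})^Tx_a\qquad(t=1,2).$$
Consider the map that sends $(g,u)$ to the projection of $(g+F_1,u+F_2)$ onto $[0,1-\kappa]\times[-B_m,B_m]$. By Brouwer's theorem its fixed points form a nonempty compact set. Let $(g_{im},u_{im})$ be the lexicographically smallest, which is a measurable choice. At this point,
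$$
F_1\,(g'-g_{im})\le0,\qquad F_2\,(u'-u_{im})\le0\qquad(0\le g'\le1-\kappa,\ |u'|\le B_m). \tag{4}
$$
Let $W_i(\psi)$ be $W(\psi)$ evaluated with these fits, and let $\hat\theta_1(\psi)$ and $\hat\theta_2(\psi)$ be its averages over the two halves.

## 3 Bias and variance of the estimating function

The test rests on the following decomposition.

**Theorem 1 (Bias and variance).** *Under (C1)–(C4),*
$$\hat\theta_t(\psi)=\theta(\psi)+b_t+M_t(\psi)\qquad(t=1,2),$$
*where $b_t$ does not depend on $\psi$, $M_t(\psi)$ is an average of martingale differences, and both are functions of half $t$ alone. Every partial derivative $\partial$ in $\psi$ of order $0,\ldots,r+1$ satisfies*
$$
E\{v^T\partial M_t(\psi)\}^2\lesssim\|v\|^2/n\qquad(v\in\mathbb R^\nu). \tag{5}
$$

*(i) Under (DR), $E\|b_t\|\lesssim\beta$.*

*(ii) If the distribution of a record is fixed as $n\to\infty$, then, with or without (DR), $E\|b_t\|\to0$ and*
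$$n^{-1}\sum_i\sum_{\mathcal I}E\big[R_{im}\{(g_{im}^k-\pi_m)^2+(u_{im}^k-\mu_m^k)^2\}\big]\to0 .$$

**Remark 1.** Checks of type (a) make the fit of the correct model accurate, which gives the bound $(p/n)^{1/2}$. Types (b) and (c) make the other residual nearly orthogonal to the remaining error, which gives $\nu^{1/2}p/n$. Type (d) is needed only for part (ii).

## 4 Goodness-of-fit test

Define
$$U(\psi)=\hat\theta_1(\psi)^T\hat\theta_2(\psi),\qquad GOF=\min_{\psi\in\Psi}U(\psi),$$
and let $\hat\psi$ be a measurable minimizer. Recall $\rho$ from (1).

**Theorem 2 (Goodness-of-fit test).** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha,K,\kappa,B$ and $\Psi$, with the following property. For all $n,\nu\ge1$ and $1\le p\le n$, under (C1)–(C4) and (DR),*

*(i) $P(GOF>C_\alpha\rho^2)\le\alpha$ if $H_0$ holds;*

*(ii) $P(GOF>C_\alpha\rho^2)\ge1-\alpha$ if $\Delta^2>4C_\alpha\rho^2$.*

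All proofs are in the Supplementary material below. The main difficulty here is that $b_t$ depends on $M_t$, whose length can be of order $(\nu/n)^{1/2}$. In $U$, each bias multiplies only the noise of the other half. By (5) that product has order $\beta n^{-1/2}$, with no further factor depending on $\nu$.

For the lower bound, a *single-decision design* is enough. Its only covariate is $L_0=X$, uniform on $[0,1]^d$. Treatment can start only at month $K$, $Y_k=0$ for $k\le K$, and $Y_{K+1}\in\{-1,1\}$. The model is $\gamma^{K+1}_{K,\psi}=\psi^Tz(X)$, where $0\in\Psi$ and $z$ is any function for which (C3) holds. All other effects and instruments are set to zero. *Histogram instruments* are
$$q_K^{K+1}=\nu^{1/2}(1_{I_1},\ldots,1_{I_\nu})^T,$$
where the cells $I_j$ partition the cube and have equal volume.

**Theorem 3 (Lower bound).** *For each $\alpha'>0$ there is $c>0$, depending only on $\alpha'$ and $r$, with the following property. Consider the single-decision design with histogram instruments, $r<\nu\le n^2$ and $1\le p\le n$. There are nuisance classes with at most $e^p$ members each, and a finite family of distributions satisfying (C1)–(C4) under which both nuisance models are correct, such that every test of level $\alpha$ on the null members of the family has power at most $\alpha+\alpha'$ at some member with $\Delta\ge c\rho$.*

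**Remark 2 (The threshold $n^{1/3}$).** With known nuisance functions the squared rate is $\nu^{1/2}/n$: take $p=1$ in Theorem 2, and use the first construction in the proof of Theorem 3. By (1), this rate is retained in the worst case exactly when
$$p\lesssim\max(\nu^{1/2},\ n^{1/2}\nu^{-1/4}).$$
The right side is smallest at $\nu=n^{2/3}$, where it equals $n^{1/3}$. In particular, $\beta^2\le(p^3/n)^{1/2}\nu^{1/2}/n$ for every $\nu$.

**Remark 3 (Double robustness).** Suppose the initiation and outcome models have complexities $p_1$ and $p_2$. Under (DR), the worst-case rate is (1) with $p=\max(p_1,p_2)$. Indeed, (DR) continues to hold in Theorem 3 when either $\Pi_K$ or all the outcome classes are replaced by singletons. If both models are known to be correct, the rate is (1) with $p=\min(p_1,p_2)$. For this, apply Theorem 2 with the larger model replaced by a singleton, and Theorem 3 as stated. The cost of double robustness is therefore the change from the smaller complexity to the larger.

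The constant $C_\alpha$ is conservative. When the bias is negligible, standard critical values are available. Let $W^\circ$ be $W(\psi_0)$ evaluated with the true nuisance functions, and let $\Sigma=\mathrm{var}(W^\circ)$. Number the patients $1,\ldots,2n$, first half first, and put
$$\hat\sigma^2=n^{-2}\sum_{i\le n<j}\{W_i(\hat\psi)^TW_j(\hat\psi)\}^2,\qquad
\hat\Sigma=(2n)^{-1}\sum_iW_i(\hat\psi)W_i(\hat\psi)^T,\qquad \bar\theta=\frac{\hat\theta_1+\hat\theta_2}2 .$$

**Theorem 4 (Null distribution).** *Fix the treatment effect model and a distribution satisfying $H_0$. The instruments and nuisance classes may vary with $n$. Assume (C1)–(C4), including (C3b), with fixed constants. Assume also (DR) and $\beta^2=o(\nu^{1/2}/n)$.*

*(i) If $\nu\to\infty$, $\nu=o(n^2)$ and $\liminf\mathrm{tr}(\Sigma^2)/\nu>0$, then $n\,GOF/\hat\sigma\to N(0,1)$ in distribution.*

*(ii) If the instruments are fixed, $\nu>r$, $\Sigma$ is nonsingular and $\psi_0$ is interior to $\Psi$, then in distribution*
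$$2n\min_{\psi\in\Psi}\bar\theta(\psi)^T\hat\Sigma^{-1}\bar\theta(\psi)\to\chi^2(\nu-r).$$

The condition on $\beta$ holds for every $\nu$ if $p=o(n^{1/3})$. In part (ii) it is equivalent to $p=o(n^{1/2})$. That part is the counterpart of Theorem 3 of Yang & Lok (2015), whose count of restrictions excludes the $r$ used for estimation.

**Remark 4 (Both models wrong).** Fix a distribution satisfying (C1)–(C4), and suppose that $\rho\to0$ and $\liminf\Delta>0$. Theorem 1(ii) and (S7) below give $GOF\ge\Delta^2/2-o_p(1)$. The test of Theorem 2 then has power tending to one, even if (DR) fails.

## 5 Extension of the goodness-of-fit test to smooth alternatives

We now measure lack of fit without reference to instruments, by
$$\Delta_2^2=\min_{\psi\in\Psi}\sum_{\mathcal I}E\{1(T=m)(\gamma_m^k-\gamma_{m,\psi}^k)^2\}.$$
Let $X_m\in[0,1]^d$ be a known function of $\bar L_m$. Let $H^s$ be the $L^2$ Sobolev space on the cube, of known order $s>0$.

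**(C5)** The model is linear. The functions $\gamma_m^k$ and $\gamma_{m,\psi}^k$ depend only on $X_m$ and have $H^s$ norm at most $B$. The measure $P(X_m\in\cdot\,,T\ge m)$ has density at most $B$. For each $m$, the density of $P(X_m\in\cdot\,,T=m)$ is either identically zero or at least $\kappa$.

The nuisance functions may still depend on the whole history.

**Theorem 5 (Smooth alternatives).** *Let*
$$\rho_s=n^{-2s/(4s+d)}+(p/n)^{\max\{1/2,\ 2s/(2s+d)\}}.$$
*Under (C1), (C3a), (C4), (C5) and (DR), the test of Theorem 2 with suitable piecewise polynomial instruments has level $\alpha$, and has power at least $1-\alpha$ whenever $\Delta_2\ge C\rho_s$.*

*Conversely, in the single-decision design with a model satisfying (C5), the conclusion of Theorem 3 holds for a family satisfying these conditions, with $\Delta_2\ge c\rho_s$ in place of $\Delta\ge c\rho$. The constants $C$ and $c$ do not depend on $n$ or $p$.*

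The first term of $\rho_s$ is the classical rate for testing a regression function (Ingster & Suslina, 2003). In the worst case it is attainable exactly when $p\lesssim n^{\max(2s,d)/(4s+d)}$.

## 6 Discussion

The effect of nuisance estimation on a goodness-of-fit test is not monotone in the number of restrictions. With few restrictions, the bias can be reduced to second order. With very many, sampling noise dominates it. Nuisance complexity first affects the rate near $\nu=n^{2/3}$.

The results have limits. The uniform bounds in (C1)–(C4) exclude some parametric models with unbounded covariates, and our instruments are chosen in advance, so we do not cover every case treated by Yang & Lok (2015). The lower bounds concern least favourable classes, and particular models may permit faster rates. The fitting procedure enumerates nets whose size can be exponential in $p$. We claim no computational efficiency and report no numerical study. Censoring and adaptation to unknown $s$ are not treated.

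## Supplementary material

### S1 Proof of Lemma 1

Fix $k$, and put
$$\zeta_m=(\pi_m-g_m)(\mu_m-u_m),\qquad e_m=E(Z_{m+1}\mid\bar L_m,T>m)-\mu_m .$$
By (2), we have $E(Y_k\mid\bar L_m,T=m)=\mu_m+\gamma_m$ and $e_{k-1}=0$. For $k-12<m<k$ we also have $\mu_{m-1}=E(\mu_m\mid\bar L_{m-1},T\ge m)$. In particular $|\mu_m|\le B$, and the recursion for $Z_m$ gives
$$
e_{m-1}=E\Big\{\frac{(1-\pi_m)e_m-\zeta_m}{1-g_m}\ \Big|\ \bar L_{m-1},T\ge m\Big\}. \tag{S1}
$$
The $m$th summand of (3) has mean
$$E\{R_mq_m\pi_m(\gamma_m-\gamma_{m,\psi})\}+E\Big\{R_mq_m\frac{\zeta_m-g_m(1-\pi_m)e_m}{1-g_m}\Big\}.$$
Let $c_m=E\{R_m(1-\pi_m)V_me_m\}$, with $c_{k-13}=0$. By (S1),
$$c_{m-1}=E\Big\{R_mV_{m-1}\frac{(1-\pi_m)e_m-\zeta_m}{1-g_m}\Big\}.$$
Since $V_m=(V_{m-1}+g_mq_m)/(1-g_m)$, the second term of the mean equals $E(R_mD_m\zeta_m)+c_{m-1}-c_m$. Sum over $m$, using $c_{k-1}=0$, and then over $k$. ∎

### S2 Proof of Theorem 1

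Work in one half, and let $E_i$ denote expectation given the records before patient $i$. Put
$$M(\psi)=n^{-1}\sum_i\{W_i(\psi)-E_iW_i(\psi)\},\qquad b=n^{-1}\sum_{\mathcal I}\sum_iE_i(R_{im}D_{im}^k\zeta_{im}^k).$$
Lemma 1, applied conditionally, gives the decomposition.

*Step 1: elementary bounds.* From (3),
$$
W_i(\psi)=\sum_{\mathcal I}R_{im}q_{im}^k\omega_{im}^k(\psi),\qquad|\partial\omega_{im}^k(\psi)|\lesssim1+|Y_{ik}|, \tag{S2}
$$
with scalar $\omega_{im}^k$. Conditions (C1)–(C2) and orthogonality of martingale differences give (5).

From now on fix $k$, and omit the index $i$ inside expectations. The vector $D_m$ is a combination of $q_{k-12},\ldots,q_m$ with bounded coefficients, and $R_m\le R_j$ for $j\le m$. Hence
$$
\|D_m\|^2\lesssim\nu,\qquad E_i\{R_m(v^TD_m)^2\}\lesssim\|v\|^2. \tag{S3}
$$
Next,
$$E_i(Z_{m+1}^2\mid\bar L_m,T>m)\le B_m^2 .$$
This holds for $m=k-1$ by (C1). It passes from $m$ to $m-1$ by Minkowski's inequality, since $B_m+2B_m/\kappa\le B_{m-1}$. Thus $|\mu_m+e_m|\le B_m$. Given the earlier records, $\bar L_m$ and $T\ge m$, both residuals have second moment at most one, and their means are
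$$\bar\varepsilon_1=\pi_m-g_m,\qquad\bar\varepsilon_2=(1-\pi_m)(\mu_m+e_m-u_m)/(2B_m).$$
For a quantity $x$ belonging to month $m$, write $[x]^2=\sum_iE(R_{im}\|x_i\|^2)$.

*Step 2: a bound for every check.* We show that
$$
E\Big\|\sum_iE_i(R_mx_a\bar\varepsilon_{t(a)})\Big\|\le4[x_a]^2+\log(22/w_a). \tag{S4}
$$
The Hessian of $\mathrm{ch}$ at $s$ has eigenvalues among $\cosh\|s\|$ and $\sinh\|s\|/\|s\|$, so its norm is at most $\mathrm{ch}(s)$. For $\|y\|\le1$ and $0\le t\le1$ we have $\mathrm{ch}(s+ty)\le e^t\mathrm{ch}(s)$. Since $\int_0^1(1-t)e^tdt<1$, Taylor's formula gives
$$\mathrm{ch}(s+y)\le\mathrm{ch}(s)(1+\|y\|^2)+\nabla\mathrm{ch}(s)^Ty .$$
For arbitrary $y$ we have $\|\mathrm{cl}(y)-y\|\le\|y\|^2$, and also $\|\nabla\mathrm{ch}(s)\|\le\mathrm{ch}(s)$. Therefore
$$\mathrm{ch}\{s+\mathrm{cl}(y)\}\le\mathrm{ch}(s)(1+2\|y\|^2)+\nabla\mathrm{ch}(s)^Ty .$$

Let $\Phi_i=\sum_aw_a\mathrm{ch}(S_{ia})e^{-2Q_{ia}}$. If $R_{im}=0$, then $\Phi_i=\Phi_{i-1}$. Otherwise the last inequality and $(1+2x)e^{-2x}\le1$ give
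$$E_i(\Phi_i\mid\bar L_m,T\ge m)\le\Phi_{i-1}+F_1\bar\varepsilon_1+F_2\bar\varepsilon_2\le\Phi_{i-1}.$$
The second inequality is (4) with $g'=\pi_m$ and $u'=\mu_m+e_m$. Hence $E\Phi_n\le4$, and so $E\exp(\|S_{na}\|-2Q_{na})\le8/w_a$. By Jensen's inequality,
$$E\|S_{na}\|\le2[x_a]^2+\log(8/w_a).$$
The martingale part of $S_{na}$ has expected norm at most $[x_a]\le[x_a]^2+1$. Removing the clipping from its compensator changes the expected norm by at most $[x_a]^2$. As $8e<22$, (S4) follows.

*Step 3: accuracy.* Apply (S4) to a check of type (a) or (d), with function $f$ and weight $w$. For the two residuals respectively, the Cauchy–Schwarz inequality gives
$$\lambda\big([f-g_m]^2-[f-g_m][f-\pi_m]\big)\le4\lambda^2[f-g_m]^2+\log(22/w),$$
$$\frac{\lambda}{2B_m}\big(\kappa[f-u_m]^2-[f-u_m][f-\mu_m-e_m]\big)\le4\lambda^2[f-u_m]^2+\log(22/w).$$
By the choice of $\lambda$, each quadratic coefficient on the right is at most half that on the left. It follows that
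$$
\begin{aligned}
[\pi_m-g_m]^2&\lesssim[f-\pi_m]^2+\log(22/w),\\
[\mu_m-u_m]^2&\lesssim[f-\mu_m]^2+[e_m]^2+\log(22/w).
\end{aligned} \tag{S5}
$$
Positivity gives $E_i(R_{m-1}e_{m-1}^2)\le\kappa^{-1}E_i(R_me_{m-1}^2)$. By (S1) and Jensen's inequality,
$$
[e_{m-1}]^2\lesssim[\zeta_m]^2+[e_m]^2. \tag{S6}
$$

Assume (DR). By (C4), $h_0\le9p$. The correctly modelled function is within $\delta_0$ of a member of $\mathcal G_0$, and $n\delta_0^2=p$. Suppose $[e_m]^2\lesssim p$, as is true for $m=k-1$. Then (S5) gives $[\pi_m-g_m]^2\lesssim p$ if $\pi_m\in\Pi_m$, and $[\mu_m-u_m]^2\lesssim p$ if $\mu_m\in\mathcal M_m^k$. Both factors of $\zeta_m$ are bounded, so $[\zeta_m]^2\lesssim p$ in either case. Now (S6) gives $[e_{m-1}]^2\lesssim p$. These bounds therefore hold at all months.

By duality and (S3), $\|E_i(R_mD_m\zeta_m)\|\lesssim\{E_i(R_m\zeta_m^2)\}^{1/2}$. With or without (DR), this yields
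$$E\|b\|\lesssim n^{-1/2}\sum_{\mathcal I}[\zeta_m^k].$$
Under (DR) the right side is $\lesssim(p/n)^{1/2}$.

For part (ii), use (S5) with $f=\varphi_l$, divide by $n$, let $n\to\infty$, and then take the infimum over $l$. The same backward induction shows that $[\pi_m-g_m]^2$, $[\mu_m-u_m]^2$, $[\zeta_m]^2$ and $[e_m]^2$ are all $o(n)$. This proves (ii).

*Step 4: balance.* It remains to prove, under (DR), that
$$E\Big\|\sum_iE_i(R_mD_m\zeta_m)\Big\|\lesssim\nu^{1/2}p .$$
If $\mu_m\in\mathcal M_m^k$, write $\zeta_m=\eta(\mu_m)\bar\varepsilon_1$. Otherwise $\pi_m\in\Pi_m$, and we write
$$\zeta_m=2B_m\eta(\pi_m)\bar\varepsilon_2-(\pi_m-g_m)e_m .$$
The last term contributes $\lesssim\nu^{1/2}[\pi_m-g_m][e_m]\lesssim\nu^{1/2}p$.

In both cases we must bound the contribution of $\eta(f^*)\bar\varepsilon$, where $f^*\in\mathcal G$ is the correctly modelled function and $\bar\varepsilon$ is the mean of the other residual. Choose $f_j\in\mathcal G_j$ within $\delta_j$ of $f^*$. Then $\|f_j-f_{j-1}\|_\infty\le3\delta_j$, and
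$$\eta(f^*)=\eta(f_0)+\sum_{j=1}^J\{\eta(f_j)-\eta(f_{j-1})\}+\{\eta(f^*)-\eta(f_J)\}.$$
Note that $|\eta(f)-\eta(f')|\le\kappa^{-2}|f-f'|$. We treat the three parts in turn.

Step 3 gives $[\eta(f_0)]^2\lesssim p$. By (S3) and (S4) for type (b), the first part contributes $\lesssim\nu^{1/2}p$.

The type (c) direction for $(f_j,f_{j-1})$ has $[x_a]^2\lesssim h_j$. By (S4), the $j$th difference contributes
$$\lesssim\delta_j(n\nu/h_j)^{1/2}h_j=(\nu p)^{1/2}2^{-j}h_j^{1/2}.$$
By (C4), these terms sum to $\lesssim\nu^{1/2}p$.

Since $|\bar\varepsilon|\le1$, the last part contributes $\lesssim\nu^{1/2}n\delta_J\le\nu^{1/2}p$. Together with Step 3, this proves (i). ∎

### S3 Proof of Theorem 2

We use the Sobolev inequality on the $r$-dimensional cube: every $G\in C^r(\Psi)$ satisfies
$$\sup_\Psi G^2\lesssim\sum_{|a|\le r}\int_\Psi(\partial^aG)^2 .$$
Let $\bar\beta=E\|b_1\|=E\|b_2\|$. Condition on the first half and use (5). For derivatives $\partial,\partial'$ of order at most $r+1$,
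$$E\{(\partial M_1)^T\partial'M_2\}^2\lesssim n^{-1}E\|\partial M_1\|^2\lesssim\nu/n^2 .$$
The Sobolev inequality therefore gives
$$E\sup_\Psi|M_1^TM_2|+E\sup_\Psi\|\nabla(M_1^TM_2)\|\lesssim\nu^{1/2}/n .$$
Applied conditionally, it also gives $E\sup_\Psi|b_1^TM_2|\lesssim\bar\beta n^{-1/2}$, and likewise with the halves exchanged. By independence, $E|b_1^Tb_2|\le\bar\beta^2$.

Next we represent $\theta$ as
$$\theta(\psi)=\sum_{j=0}^rc_j(\psi)v_j(\psi),\qquad|c_j(\psi)|\lesssim\|\theta(\psi)\|,$$
where the $v_j$ are nonrandom and their derivatives of orders $0,\ldots,r$ have norm $\lesssim1$.

Under (C3a), the range of $\theta$ lies in a subspace of dimension at most $r+1$. Take an orthonormal basis of it, padded with zero vectors.

Under (C3b), let $\psi^*$ minimize $\|\theta\|$. Take $c_0=\|\theta(\psi^*)\|$ and a unit vector $v_0$ with $c_0v_0=\theta(\psi^*)$. For $j\ge1$, take
$$c_j=\psi_j-\psi_j^*,\qquad v_j=\int_0^1\partial_j\theta\{\psi^*+t(\psi-\psi^*)\}\,dt .$$
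Here $\kappa\|\psi-\psi^*\|\le2\|\theta(\psi)\|$, and the derivatives of $\theta$ are bounded by (C2), (C3) and duality.

The Sobolev inequality and (5) give $E\sup_\Psi|v_j^TM_t|\lesssim n^{-1/2}$. Put $\Xi(\psi)=\{b_1+M_1(\psi)\}^T\{b_2+M_2(\psi)\}$. Expanding $U$, we obtain a random variable $\xi\ge0$ such that, for all $\psi$,
$$
\begin{gathered}
\big|U(\psi)-\|\theta(\psi)\|^2-\Xi(\psi)\big|\le\xi\|\theta(\psi)\|,\\
E\xi\lesssim n^{-1/2}+\bar\beta,\qquad E\sup_\Psi|\Xi|\lesssim\nu^{1/2}/n+\bar\beta^2 .
\end{gathered} \tag{S7}
$$

Under (DR), $\bar\beta\lesssim\beta$. By Markov's inequality, we can choose $C_\alpha$ so that $\xi^2/2+\sup_\Psi|\Xi|\le C_\alpha\rho^2$ with probability at least $1-\alpha$. On that event,
$$\tfrac12\|\theta(\psi)\|^2-C_\alpha\rho^2\le U(\psi)\le\tfrac32\|\theta(\psi)\|^2+C_\alpha\rho^2\qquad(\psi\in\Psi).$$
The upper bound at $\psi_0$ proves (i). The lower bound proves (ii). ∎

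### S4 Proof of Theorem 3

Write $A=A_K$, $\tilde A=2A-1$, $Y=Y_{K+1}$, $\pi=\pi_K$ and $\mu=\mu_K^{K+1}$. Densities are relative to the uniform law of $(X,\tilde A,Y)$. Each law below is compatible with (2): draw the potential outcomes independently of $A$ given $X$. Each has $1/4\le\pi\le3/4$.

It suffices to specify a class $\Pi$ for $\pi$ and a class $\mathcal M$ for $\mu$. We then use $\mathcal M$ for every $\mu_m^{K+1}$, since these all equal $\mu$, and $\{0\}$ for the remaining nuisance functions.

**Lemma 2.** *For each $\alpha'>0$ there are $c_0,p_0>0$ with the following property. In each case below there are classes with at most $e^p$ members, and finite mixtures of null and of alternative laws of the $2n$ records, whose total variation distance is at most $\alpha'$. Both models are correct under every component, and the alternatives have $\pi=1/2$.*

*(i) The alternative effects are $\sum_j\pm\tau_j$, where the finitely many $\tau_j$ have disjoint supports, $|\tau_j|\le1$, and $n^2\sum_j\|\tau_j\|_2^4\le c_0$.*

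*(ii) The alternative effect is a given $\tau$ with $|\tau|\le1/2$ and $n\|\tau\|_1\le p/4$, and $p\ge p_0$.*

*Proof.* (i) Take the null density $1$ and the alternative densities $1+AY\sum_js_j\tau_j$, with independent uniform signs $s_j$. All have $\pi=1/2$ and $\mu=0$, so the classes are singletons. With $s'$ an independent copy of $s$, the chi-squared divergence of the mixture satisfies
$$1+\chi^2=E\Big(1+\tfrac12\sum_js_js_j'\|\tau_j\|_2^2\Big)^{2n}\le\prod_j\cosh(n\|\tau_j\|_2^2)\le e^{c_0/2}.$$
Take $c_0$ small.

(ii) The alternative density is $f_*=1+\tau\tilde AY/2$. It has $\pi=1/2$, $\mu=-\tau/2$ and effect $\tau$. Put $a=|\tau/2|^{1/2}$ and $a'=\mathrm{sign}(\tau)a$. Partition the cube into $N'$ cells of equal volume, and let $\varsigma(x)$ take independent uniform signs on them. Define
$$f_\varsigma=(1+a\varsigma\tilde A)(1+a'\varsigma Y)=f_*+\varsigma(a\tilde A+a'Y).$$
This density has $\pi=(1+a\varsigma)/2$, $\mu=a'\varsigma$ and effect zero. As $f_*\ge3/4$,
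$$\int f_\varsigma^2/f_*\le1+\tfrac43\|\tau\|_1 .$$
The $2n$-fold product densities $F_\varsigma$ and $F_*$ therefore satisfy $\int F_\varsigma^2/F_*\le e^{2p/3}$.

Let $\Omega$ be the event that the $2n$ covariates fall in distinct cells. On $\Omega$, averaging over the signs gives $E_\varsigma F_\varsigma=F_*$. Under every law considered, $P(\Omega^c)\le2n^2/N'$.

Draw $N=\lfloor e^p\rfloor-1$ independent sign functions $\varsigma_1,\ldots,\varsigma_N$, and put $\bar F=N^{-1}\sum_jF_{\varsigma_j}$. By independence and the Cauchy–Schwarz inequality,
$$E\int|\bar F-F_*|\le\Big\{\int_\Omega\frac{\mathrm{var}(\bar F)}{F_*}\Big\}^{1/2}+\frac{4n^2}{N'}\le\Big(\frac{e^{2p/3}}N\Big)^{1/2}+\frac{4n^2}{N'} .$$
This is less than $\alpha'$ for $p_0$ and $N'$ large. Fix a realization for which the integral is no larger than its mean, and take
$$\Pi=\{1/2\}\cup\{(1+a\varsigma_j)/2:j\le N\},\qquad\mathcal M=\{-\tau/2\}\cup\{a'\varsigma_j:j\le N\}.$$
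Each class has at most $e^p$ members. ∎

In either case of Lemma 2, a test of level $\alpha$ has power at most $\alpha+\alpha'$ at some alternative. It remains to choose the effects.

Form $\ell=\lfloor\nu/(r+1)\rfloor\asymp\nu$ disjoint blocks of $r+1$ histogram cells. On block $j$, choose a function $\phi_j$ that is constant on cells and satisfies $\|\phi_j\|_\infty=1$ and $\int\phi_jz=0$. This is possible because there are $r$ linear equations in $r+1$ unknowns. Then
$$1/\nu\le\|\phi_j\|_2^2\le\|\phi_j\|_1\le(r+1)/\nu .$$
Suppose $\pi=1/2$ and the effect $\tau$ is in the span of the $\phi_j$. Write $\tau=v^Tq_K^{K+1}$. Then $\|v\|=\|\tau\|_2$ and $v^T\theta(\psi)=\|\tau\|_2^2/2$ for all $\psi$, so $\Delta\ge\|\tau\|_2/2$.

In case (i), take $\tau_j=c_1\nu^{1/4}n^{-1/2}\phi_j$ for $j\le\ell$. For small $c_1$ the requirements hold, since $\nu\le n^2$. This gives $\Delta^2\gtrsim\nu^{1/2}/n$.

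In case (ii), take $\tau=h\sum_{j\le l}\phi_j$, with
$$h=c_1\min(1,\nu p/n),\qquad l=\lceil\ell p/n\rceil\asymp\max(1,\nu p/n).$$
Then $\|\tau\|_1\lesssim c_1p/n$, so the requirements on $\tau$ hold for small $c_1$. Moreover $\|\tau\|_2^2\ge h^2l/\nu\gtrsim\beta^2$.

If $p<p_0$, then $\beta^2\le p_0\nu^{1/2}/n$ and case (i) suffices. Otherwise use the case corresponding to the larger term of (1). ∎

### S5 Proof of Theorem 4

*Step 1: common preliminaries.* In both parts $\rho\to0$. Since $U(\hat\psi)\le U(\psi_0)$, (S7) gives $\|\theta(\hat\psi)\|=O_p(\rho)$. By (C3b), $\hat\psi\to\psi_0$ in probability.

Put
$$\Lambda_i=\sum_{\mathcal I}R_{im}(|g_{im}^k-\pi_m|+|u_{im}^k-\mu_m^k|),\qquad O_i=\sum_{\mathcal I}R_{im}(1+|Y_{ik}|).$$
The $\Lambda_i$ are uniformly bounded and $EO_i^4\lesssim1$. Theorem 1(ii) and the Cauchy–Schwarz inequality give
$$
n^{-1}\sum_iE(O_i^2\Lambda_i^2)\to0. \tag{S8}
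$$
The scalars in (S2) are Lipschitz in the fits and in $\psi$. Thus, on $R_{im}=1$,
$$
|\omega_{im}^k(\psi)-\omega_{im}^{\circ k}|\lesssim(1+|Y_{ik}|)(\Lambda_i+\|\psi-\psi_0\|), \tag{S9}
$$
where $\omega^\circ$ corresponds to $W^\circ$. By Lemma 1, $EW^\circ=0$. Let $M_t^\circ$ be the average of $W_i^\circ$ over half $t$. Martingale orthogonality, (S8) and (S9) give
$$
E\|M_t(\psi_0)-M_t^\circ\|^2=o(\nu/n). \tag{S10}
$$

*Step 2: the numerator in (i).* By (S7),
$$\Xi(\hat\psi)-\xi^2/4\le GOF\le\Xi(\psi_0).$$
The bounds in Section S3 show that $\xi^2$ and $\sup_\Psi|\Xi-M_1^TM_2|$ are $O_p(1/n+\beta^2)=o_p(\nu^{1/2}/n)$. The gradient bound there lets us replace $\hat\psi$ by $\psi_0$ in $M_1^TM_2$, with error $o_p(\nu^{1/2}/n)$.

Inequality (5) also holds for $M_t^\circ$. By independence and (S10), both $(M_1-M_1^\circ)^TM_2$ and $M_1^{\circ T}(M_2-M_2^\circ)$, evaluated at $\psi_0$, have second moment $o(\nu/n^2)$. Hence
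$$n\,GOF=nM_1^{\circ T}M_2^\circ+o_p(\nu^{1/2}).$$

*Step 3: the denominator in (i).* For $i\le n<j$, let
$$\Gamma_{ij}=\sum_{(m,k),(m',k')\in\mathcal I}R_{im}R_{jm'}(1+|Y_{ik}|)(1+|Y_{jk'}|)\,|(q_{im}^k)^Tq_{jm'}^{k'}| .$$
By (S2) and (S9),
$$|W_i(\hat\psi)^TW_j(\hat\psi)-W_i^{\circ T}W_j^\circ|\lesssim\Gamma_{ij}(\Lambda_i+\Lambda_j+\|\hat\psi-\psi_0\|).$$
By (C1)–(C2), the mean of $\Gamma_{ij}^2$ given the first half is $\lesssim\nu O_i^2$, and its mean given the second half is $\lesssim\nu O_j^2$. Put $\sigma_\circ^2=n^{-2}\sum_{i\le n<j}(W_i^{\circ T}W_j^\circ)^2$. Then (S8) and the triangle inequality give $|\hat\sigma-\sigma_\circ|=o_p(\nu^{1/2})$.

*Step 4: the limit in (i).* Let $W,W'$ be independent copies of $W^\circ$. Conditions (C1)–(C2) and (S2) give
$$\|\Sigma\|_{\rm op}\lesssim1,\qquad E(W^T\Sigma W)^2\lesssim\nu^2,\qquad E(W^TW')^4\lesssim\nu^3 .$$
For the last bound, an inner product of independent instruments, multiplied by the at-risk indicators, is $O(\nu)$ and has second moment $O(\nu)$.

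It follows that $\sigma_\circ^2$ has mean $\mathrm{tr}(\Sigma^2)$ and variance $O(\nu^2/n+\nu^3/n^2)=o(\nu^2)$.

Put $G=n^{1/2}M_1^\circ$. Given the first half,
$$nM_1^{\circ T}M_2^\circ=n^{-1/2}\sum_{j>n}G^TW_j^\circ$$
is a sum of independent centred variables, with total variance $G^T\Sigma G$. This quadratic form has mean $\mathrm{tr}(\Sigma^2)$ and variance at most
$$n^{-1}E(W^T\Sigma W)^2+2\,\mathrm{tr}(\Sigma^4)=o(\nu^2).$$
The expected sum of the conditional fourth moments is at most
$$3n^{-1}E(W^T\Sigma W)^2+n^{-2}E(W^TW')^4=o(\nu^2).$$
Since $\mathrm{tr}(\Sigma^2)\asymp\nu$, Lyapunov's condition holds in probability given the first half. The conditional central limit theorem, bounded convergence and Slutsky's lemma prove (i).

*Step 5: part (ii).* Now $\nu$ is fixed and $b_t=o_p(n^{-1/2})$. By (S10), $(2n)^{1/2}\bar\theta(\psi_0)\to N(0,\Sigma)$ in distribution. By (S8) and (S9), $\hat\Sigma\to\Sigma$ in probability. By (5) and the Sobolev inequality, $\bar\theta-\theta$ and its first derivatives are uniformly $O_p(n^{-1/2})$.

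Condition (C3b) then places every minimizer of the quadratic form within $O_p(n^{-1/2})$ of $\psi_0$. It also implies that the Jacobian $\dot\theta(\psi_0)$ has rank $r$. Linearizing at the interior point $\psi_0$, the statistic equals
$$\min_{v\in\mathbb R^r}\big\|\Sigma^{-1/2}\{(2n)^{1/2}\bar\theta(\psi_0)+\dot\theta(\psi_0)v\}\big\|^2+o_p(1).$$
Its limit is the squared length of a standard normal vector projected onto a space of dimension $\nu-r$. ∎

### S6 Proof of Theorem 5

Constants may now also depend on $s$, $d$, $\alpha$ and $\alpha'$.

*Upper bound.* Divide $[0,1]^d$ into cubes of side $w$, where $1/w$ is an integer. Take the cubewise orthonormal basis of the piecewise polynomials of degree at most $\lceil s\rceil$. Give each $(m,k)$ its own block of coordinates. Let $q_m^k$ be this basis evaluated at $X_m$ in that block, and zero elsewhere. Then $\nu\asymp w^{-d}$, and (C2) holds after enlarging its constant.

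The $L^2$ projection $\bar f$ of $f$ onto this space satisfies $\|f-\bar f\|_2\lesssim w^s\|f\|_{H^s}$ (Dupont & Scott, 1980). Take $f=\gamma_m^k-\gamma_{m,\psi}^k$ at a month with $P(T=m)>0$, and let $\theta_m^k(\psi)$ be the corresponding block of $\theta(\psi)$. Pair this block with the coefficient vector of $\bar f$. The density bounds in (C5) give
$$\|\theta_m^k(\psi)\|\,\|\bar f\|_2\ge\kappa\|\bar f\|_2^2-B\|\bar f\|_2\|f-\bar f\|_2 .$$
Hence $\|f\|_2\lesssim\|\theta_m^k(\psi)\|+w^s$, and so $\Delta_2\lesssim\Delta+\nu^{-s/d}$.

By Theorem 2, it suffices to make $\rho+\nu^{-s/d}\lesssim\rho_s$. If $s\le d/2$, take $\nu\asymp n^{2d/(4s+d)}$ and use $\beta\le(p/n)^{1/2}$. If $s>d/2$, take
$$\nu\asymp\min\{n^{2d/(4s+d)},\ (n/p)^{2d/(2s+d)}\}$$
and use $\beta\le\nu^{1/2}p/n$.

*Lower bound.* In a cube of side $w\le1$, place $r+1$ disjointly supported rescaled copies of a fixed smooth bump. Some linear combination $\phi$ of them satisfies
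$$\int\phi z=0,\qquad\|\phi\|_\infty=1,\qquad\|\phi\|_1\asymp\|\phi\|_2^2\asymp w^d .$$
A signed sum of such functions over $l$ disjoint cubes has $H^s$ norm $\lesssim w^{-s}(lw^d)^{1/2}$. This follows by scaling for integer $s$, and by interpolation otherwise. If $\pi=1/2$ and the effect $\tau$ is orthogonal to $z$, then $\Delta_2^2\ge\|\tau\|_2^2/2$.

In Lemma 2(i), use $w^{-d}$ cubes of side $w\asymp n^{-2/(4s+d)}$, with $\tau_j=c_1w^s\phi_j$. The $H^s$ norm of the effect is $\lesssim c_1$, and $n^2\sum_j\|\tau_j\|_2^4\lesssim c_1^4$. For small $c_1$ this gives $\Delta_2\gtrsim n^{-2s/(4s+d)}$.

In Lemma 2(ii), use one cube and $\tau=h\phi$, where
$$
(w,h)=\begin{cases}\big((p/n)^{1/d},\ c_1\big),&s\le d/2,\\[2pt]\big((p/n)^{2/(2s+d)},\ c_1w^{s-d/2}\big),&s>d/2.\end{cases}
$$
In both cases $\|\tau\|_\infty+\|\tau\|_{H^s}\lesssim c_1$ and $\|\tau\|_1\lesssim c_1p/n$, while $\|\tau\|_2$ has the order of the second term of $\rho_s$.

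If $p<p_0$, that term is $O(n^{-1/2})$ and the first construction suffices. Otherwise use the construction corresponding to the larger term. ∎
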